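\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbf E}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title[Black-box communication with an unknown source]{Black-box communication with an unknown source: capacity as a function of the training length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agarwal, Mitter and Sahai proved that a channel which carries a known stationary $\psi$-mixing source within distortion $D$ supports every rate below the rate-distortion function. Here the source is unknown. The alphabet is finite and common randomness is available. The terminals know that the rate-distortion function exceeds $r$, and they share $N(n)$ training symbols at block length $n$. Put $\rho=\liminf n^{-1}\log N(n)$. For $\psi$-mixing sources, and for $\beta$-mixing sources, the capacity is $r$ if $\rho>0$ and $0$ if $\rho=0$. For $B$-processes, and for stationary ergodic sources, it is $\min\{r,\rho\}$. For irreducible aperiodic Markov chains of unknown order it is $r$ if $\liminf N(n)/n>0$ and $0$ otherwise. If the encoder can instead sample the next symbol after any given past, every rate below $r$ is achieved for stationary ergodic sources with $O(n\log n)$ samples and real operations.
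\end{abstract}

\maketitle

\section{Introduction}

This paper extends Theorem 1 of \cite{AMS2} to sources whose law is unknown. That theorem concerns a channel about which only one thing is known: it reproduces a stationary $\psi$-mixing source $P$ within distortion $D$, with probability tending to one. The conclusion is that random codes achieve every rate below the rate-distortion function $R_P(D)$. The codebook is drawn from $P$, so the law of the source must be known exactly. Compound sources and $B$-processes are both listed in \cite{AMS2} as open directions.

Suppose that the terminals know a class containing $P$ and a bound $R_P(D)>r$, and that they see a training sequence of $N(n)$ source symbols which the channel does not see. The alphabet is finite, common randomness is allowed, and the error probability must vanish for each source in the class. With $\rho=\liminf n^{-1}\log N(n)$, Theorems \ref{main} and \ref{markov} give the capacity for every choice of $N(n)$:
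\begin{center}
\begin{tabular}{ll}
\emph{Class of stationary sources} & \emph{Capacity}\\ \hline
irreducible aperiodic Markov, any order & $r$ if $\liminf N(n)/n>0$, else $0$\\
$\psi$-mixing, or $\beta$-mixing & $r$ if $\rho>0$, else $0$\\
$B$-processes, or ergodic & $\min\{r,\rho\}$
\end{tabular}
\end{center}
Thus the conclusion of \cite{AMS2} holds for unknown $\beta$-mixing sources once the training length has any positive exponent. No subexponential length gives a positive rate for the $\psi$-mixing class. For $B$-processes, the training sequence must be about as long as the codebook.

Theorem \ref{fast} treats a stronger kind of access, in which the encoder can sample the next symbol after a past of its choice. One code then serves all ergodic sources with $R_P(D)>r$, at any given rate below $r$. It uses $O(n\log n)$ samples and real operations, and its channel input has exactly the law of the source. Theorems \ref{main} and \ref{fast} each contain Theorem 1 of \cite{AMS2}, since a known source can be simulated.

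The problem was introduced for known sources in \cite{ASM,AMS1}. Related results for known sources are \cite{WM}, on i.i.d.\ sources with an active attacker, and \cite{LiEtAl}, on ergodic sources with a known memoryless channel. The closest work on unknown sources is in steganography over a noiseless channel. Ryabko and Ryabko \cite{RR} achieve the entropy rate for Markov sources with a known bound on the order. They also prove a complexity lower bound, using distributions that change with the block length. Dedi\'c, Itkis, Reyzin and Russell \cite{DIRR} prove that a sampling encoder needs a number of samples exponential in its rate per symbol, using nonstationary sources. The converses below produce a single stationary source, with the stated mixing property, and they match the achievable rates.

\section{Paper outline}

Section \ref{notation} sets up the model, and Section \ref{mixing} describes the classes of sources. Section \ref{idea} explains the plan of the proof. Section \ref{simulation} shows how to simulate an unknown $\beta$-mixing source from training data. The coding lemmas are in Section \ref{coding}, and the source used in the converse is built in Section \ref{converse}. The two main theorems are stated and proved in Section \ref{theorems}. Section \ref{chains} treats Markov chains. Sections \ref{discussion} and \ref{future} contain remarks and open questions. Two lemmas on mixing are proved in the appendix.

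\section{Notation and definitions}\label{notation}

Logarithms are to base $2$. The total variation distance is $\|P-Q\|=\sup_{\mathbb B}|P(\mathbb B)-Q(\mathbb B)|$, and $\KL$ is relative entropy. The symbols $o_P$ and $O_P$ denote orders in probability.

As in \cite{AMS2}, the source and reproduction alphabets are the same finite set $\X$. Its size is $A\ge2$, and one of its symbols is called $0$. The distortion measure $d:\X\times\X\to[0,\infty)$ satisfies $d(x,x)=0$, and $d^n$ is its additive extension. The distortion level $D$ is positive.

A \emph{source} is a stationary law $P$ on $\X^{\mathbb Z}$. Its $n$-dimensional marginal is $P_n$ and its entropy rate is $H=\inf_n H(P_n)/n$. Its rate-distortion function is
\[
R_P(D)=\lim_{s\to\infty}\frac1s\min\{I(X^s;Y^s): X^s\sim P_s,\ \E d^s(X^s,Y^s)\le sD\}.
\]
By \cite[Lemma 7]{AMS2}, this is at least the operational function appearing in Theorem 1 of that paper. For the i.i.d.\ source with marginal $p$ we write $R_p(D)$. This is continuous in $p$ \cite[Chapter 7]{CK}. Put $R_{\max}=\max_pR_p(D)$.

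A \emph{channel} is a sequence $c=\langle c^n\rangle$ of stochastic matrices from $\X^n$ to $\X^n$. It \emph{communicates $P$ within $D$} if, for input $X\sim P_n$ and output $Y$,
\[
\Pr\big(d^n(X,Y)>nD\big)\le\omega_n,\qquad \omega_n\to0 .
\]

Fix training lengths $N=N(n)\ge1$ and put
\[
\rho=\liminf_{n\to\infty}\frac1n\log N(n)\in[0,\infty].
\]
A rate $R$ \emph{trained code} has $M=2^{\lfloor nR\rfloor}$ messages, an encoder $e^n(m,Z,U)$ and a decoder $f^n(y,Z,U)$. Here $Z\sim P_N$ is the training sequence. The common randomness $U$ is independent of $Z$, and its law does not depend on $P$. The channel sees only its input.

The code is \emph{reliable for $P$} if, over every channel that communicates $P$ within $D$, the maximum over messages of the error probability tends to zero. The probability is taken over $Z$, $U$ and the channel. All error bounds below depend on the channel only through $\omega_n$, so they hold uniformly over the compound channels of \cite{AMS1}.

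Let $\mathcal K$ be a class of sources and let $0<r<R_{\max}$. The \emph{capacity} $C_{\mathcal K}(r)$ is the supremum of the rates at which one trained code is reliable for every $P\in\mathcal K$ with $R_P(D)>r$.

\section{Mixing conditions used in this paper}\label{mixing}

\subsection{Definitions}

Let $\psi(\tau)$ be the supremum of
\[
\left|\frac{P(\mathbb A\cap\mathbb B)}{P(\mathbb A)P(\mathbb B)}-1\right|
\]
over non-null events $\mathbb A$ determined by $X_{-\infty}^0$ and $\mathbb B$ determined by $X_{\tau+1}^\infty$. By stationarity, this agrees with the one-sided coefficient of \cite{AMS2}. Let $\beta(\tau)$ be the total variation distance between the joint law of $(X_{-\infty}^0,X_{\tau+1}^\infty)$ and the product of its marginals. A source is \emph{$\psi$-mixing} if $\psi(\tau)\to0$, and \emph{$\beta$-mixing} (weak Bernoulli) if $\beta(\tau)\to0$.

Ornstein's distance $\bar d$ between two sources is the limit of the least expected per-letter Hamming distance over couplings of their $n$-dimensional marginals. A \emph{$B$-process} is a $\bar d$-limit of irreducible aperiodic Markov chains of finite order. The following inclusions are standard \cite{Bradley,Shields}:
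\[
\text{i.i.d.}\subset\psi\text{-mixing}\subset\beta\text{-mixing}\subset B\text{-processes}\subset\text{ergodic}.
\]

A \emph{kernel} $g$ assigns a distribution $g(\cdot|u)$ on $\X$ to each infinite past $u$. It has \emph{order $k$} if it depends only on the last $k$ symbols of $u$. Started from a past, it generates a sequence called the $g$-chain. A positive kernel of finite order has a unique stationary law $P^g$, which is an irreducible aperiodic Markov chain.

\subsection{Properties}

Both lemmas are proved in the appendix.

\begin{lemma}\label{beta}
Let $P$ be $\beta$-mixing.

\textup{(i)} As $\ell\to\infty$,
\[
\Delta(\ell):=\E\big\|P(X_1^\infty\in\cdot\,|X_{-\infty}^0)-P(X_1^\infty\in\cdot\,|X_{-\ell+1}^0)\big\|\to0 .
\]

\textup{(ii)} Let $\hat P$ be the empirical distribution of $K$ source blocks of length $\ell$, separated by gaps of length $\ell$. Then $\E\|\hat P-P_\ell\|\le\beta(\ell)+\frac12\sqrt{A^\ell/K}$.
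\end{lemma}

\begin{lemma}\label{coupling}
Let $g,g'\ge\gamma>0$ be kernels. Assume that $g$ has order $k\ge1$ and that $\|g(\cdot|u)-g'(\cdot|u)\|\le\theta$ for all $u$. The two chains, started from any two pasts, can be coupled so that
\[
\Pr(X_t\ne X'_t)\le k\gamma^{-k}\theta+(1-\gamma^k)^{t/k}\qquad(t\ge1).
\]
If $P'$ is a source with kernel $g'$, then $\bar d(P',P^g)\le k\gamma^{-k}\theta$ and $\|P'_\ell-P^g_\ell\|\le\ell k\gamma^{-k}\theta$ for all $\ell$.
\end{lemma}

\section{Idea of the proof}\label{idea}

The channel is unconstrained on any set of inputs that has small probability under $P_n$. The encoder must therefore avoid all such sets without knowing $P$, and still have exponentially many words to choose from.

A $\beta$-mixing source can be imitated by joining a bounded number of shorter blocks, whose law can be learned from few data. A decoder based on empirical frequencies then needs no knowledge of the source. For a general ergodic source we use the training blocks themselves as codewords. They cannot cluster in distortion balls, because clustering would allow the training sequence to be compressed below its entropy.

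For the converse we hide a weak secret pattern in the source. The channel passes the words that show the pattern and erases the others. The training sequence reveals the pattern only on the windows that occur in it. The encoder must therefore copy such windows, and there are too few ways to do so. When $\rho=0$, the pattern can be made sparse enough to preserve $\psi$-mixing.

\section{A simulation procedure for an unknown $\beta$-mixing source}\label{simulation}

Let $Q_n$ be a distribution on $\X^n$ computed from $Z$. Call the sequence $Q_n$ a \emph{safe estimate} of $P$ if, for every sequence of numbers $\eta_n\to0$,
\[
\max\{Q_n(\mathbb B):P_n(\mathbb B)\le\eta_n\}\to0\quad\text{in probability}.
\]
This holds if $\E\|Q_n-P_n\|\to0$. It also holds if $\KL(Q_n\|P_n)=O_P(1)$, because
\[
Q_n(\mathbb B)\log\frac1{P_n(\mathbb B)}\le\KL(Q_n\|P_n)+1 .
\]

Assume $\rho>0$ and put
\[
\ell=\min\Big\{n,\Big\lfloor\frac{\log N}{4\log A}\Big\rfloor\Big\},\qquad k=\lceil n/\ell\rceil .
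\]
Then $\ell\to\infty$ and $k$ is bounded. Cut $Z$ into words of length $2\ell$, keep every second word, and let $\hat P$ be the empirical distribution of the $K=\lfloor N/4\ell\rfloor$ words kept. View $\hat P$ as the law of a pair of $\ell$-blocks.

Generate a first block from the first marginal of $\hat P$. Generate $k-1$ further blocks, each from the conditional law under $\hat P$ given the preceding block; choose this law arbitrarily where it is undefined. Let $Q_n$ be the law, given $Z$, of the first $n$ symbols produced.

\begin{lemma}\label{estimate}
If $\rho>0$ and $P$ is $\beta$-mixing, then $\E\|Q_n-P_n\|\to0$.
\end{lemma}

\begin{proof}
Since $N\ge A^{4\ell}$, Lemma \ref{beta}(ii) gives $\E\|\hat P-P_{2\ell}\|\to0$.

Couple the true and simulated sequences one block at a time. The distance between their laws is at most the sum, over the $k$ blocks, of the distance between the two conditional laws of that block, averaged under $P$. Replacing the true conditional law given all earlier blocks by the true conditional law given the preceding block costs at most $\Delta(\ell)$, by Jensen's inequality. Replacing the latter by the conditional law under $\hat P$ costs at most $2\|\hat P-P_{2\ell}\|$. Hence
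\[
\|Q_n-P_n\|\le k\big(\Delta(\ell)+2\|\hat P-P_{2\ell}\|\big),
\]
and Lemma \ref{beta}(i) finishes the proof.
\end{proof}

Estimation of growing block distributions for this class goes back to Marton and Shields \cite{MS}. The point here is that blocks of length $n$ may be far too long to estimate by counting.

\section{The main lemmas: channel-coding theorems}\label{coding}

\subsection{A decoding metric that does not depend on the source}

Let $1\le s\le T$ and $0\le j<s$. Cut $x,y\in\X^T$ into complete $s$-blocks, starting at position $j+1$. Fewer than $2s$ symbols are left over. Consider the conditional law of $x$ given $y$ under which the leftover symbols are uniform and each block of $x$ is drawn from $W(\cdot\,|\text{block of }y)$. Average this law over the stochastic matrix $W$ on $\X^s$, with independent rows uniform on the simplex. Then average uniformly over the pairs $(s,j)$. Call the result $V_T(x|y)$. By Laplace's rule of succession, it can be evaluated in a number of operations polynomial in $T$.

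On an alphabet of size $a$, the uniform mixture gives a word of length at most $T$ a probability at least $(T+1)^{-a}$ times its probability under any i.i.d.\ law. Apply this to each row of $W$, and bound the best $j$ by the average over $j$. For every $s\le T$ and every $W$ we get
\begin{equation}\label{laplace}
-\log V_T(x|y)\le\frac1s\sum_{t=0}^{T-s}\log\frac1{W(x_{t+1}^{t+s}|y_{t+1}^{t+s})}+c_s\log(T+1),
\end{equation}
where $c_s=A^{2s}+2+2s\log A$.

Write $x_{(i)}$ for the $i$th block of length $T$ of a word $x$.

\begin{lemma}\label{metric}
Let $P$ be ergodic, let $\delta>0$, and let $T=T(n)\le n$ tend to infinity. There are sets $\mathbb G_n$ with $P_n(\mathbb G_n)\to1$ such that, for large $n$,
\[
-\sum_{i=1}^{\lfloor n/T\rfloor}\log V_T(x_{(i)}|y_{(i)})\le n\big(H-R_P(D)+\delta\big)
\]
whenever $x\in\mathbb G_n$ and $d^n(x,y)\le nD$.
\end{lemma}

\begin{proof}
Let $h_s(\eta)$ be the maximum of $H_\pi(X^s|Y^s)$ over joint laws $\pi$ with $\|\pi_X-P_s\|\le\eta$ and $\E_\pi d^s\le sD+\eta$. By compactness, $h_s(\eta)\to h_s(0)$ as $\eta\to0$. By the definition of $R_P(D)$, we have $h_s(0)/s\to H-R_P(D)$. Fix $s$ and $\eta>0$ with $h_s(\eta)\le s(H-R_P(D)+\delta/2)$.

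Let $\mathbb G_n$ consist of the words whose empirical distribution of overlapping $s$-blocks is within $\eta$ of $P_s$. The ergodic theorem gives $P_n(\mathbb G_n)\to1$.

For $x,y$ as in the statement, let $\pi$ be their joint empirical distribution of overlapping $s$-blocks. Then $\E_\pi d^s\le snD/(n-s+1)\le sD+\eta$ for large $n$. Sum \eqref{laplace} over the $T$-blocks with $W=\pi_{X|Y}$. All terms are nonnegative, so we may add those for the $s$-blocks that do not lie within one of the $T$-blocks. The total is at most
\[
\frac ns\,h_s(\eta)+\frac nT\,c_s\log(T+1),
\]
and the second term is $o(n)$.
\end{proof}

\subsection{Coding from a safe estimate}

We use the exponential race. Let $E_x$ be independent exponential variables of mean one and let $Q$ be a distribution. Then $\min_xE_x/Q(x)$ is exponential of mean one, the minimizer has law $Q$, and the two are independent.

Let the common randomness consist of such variables $E_{m,x}$, one for each message $m$ and each $x\in\X^n$. To send $m$, transmit
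\[
X=\arg\min_x\frac{E_{m,x}}{Q_n(x)} .
\]
On receiving $Y$, output the message $m'$ that minimizes
\[
\xi_{m'}=\min_x\frac{E_{m',x}}{V_n(x|Y)} .
\]
The decoder does not use $Z$, $d$ or $D$.

\begin{lemma}\label{race}
If $P$ is ergodic, $Q_n$ is a safe estimate of $P$, and $R<R_P(D)$, then this code is reliable for $P$.
\end{lemma}

\begin{proof}
Given $Z$, the input $X$ has law $Q_n$. The variable $E^*=E_{m,X}/Q_n(X)$ is exponential of mean one and independent of $(Z,X,Y)$. Moreover $\xi_m\le E^*Q_n(X)/V_n(X|Y)$. Given $(Z,X,Y,E^*)$, each $\xi_{m'}$ with $m'\ne m$ is exponential of mean one. The union bound shows that the error probability is at most
\begin{equation}\label{pml}
\E\min\Big\{1,\frac{MQ_n(X)}{V_n(X|Y)}\Big\}.
\end{equation}

Let $3\delta=R_P(D)-R$ and take $\mathbb G_n$ from Lemma \ref{metric} with $T=n$. Let $\mathbb B_n$ be the union of three sets:
\begin{itemize}
\item the complement of $\mathbb G_n$;
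\item the inputs on which the channel exceeds distortion $nD$ with probability greater than $\sqrt{\omega_n}$;
\item the words with $Q_n(x)>2^{-n(H-\delta)}$.
\end{itemize}
The second set has $P_n$-probability at most $\sqrt{\omega_n}$. The third depends on $Z$, but it has at most $2^{n(H-\delta)}$ elements. By the Shannon--McMillan theorem, $P_n(\mathbb B_n)\le\eta_n$ for a nonrandom sequence $\eta_n\to0$. Since $Q_n$ is safe, $\Pr(X\in\mathbb B_n)\to0$.

Given $X\notin\mathbb B_n$, with probability at least $1-\sqrt{\omega_n}$ the ratio in \eqref{pml} is at most
\[
2^{nR}\,2^{-n(H-\delta)}\,2^{n(H-R_P(D)+\delta)}=2^{-n\delta}.\qedhere
\]
\end{proof}

\subsection{The training sequence as a codebook}

Let $R<\rho$ and $K=n^2M$. For large $n$, the sequence $Z$ contains $K$ consecutive blocks $Z_{(1)},\dots,Z_{(K)}$ of length $n$. Say that $y$ \emph{covers} the index $j$ if $d^n(Z_{(j)},y)\le nD$.

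Prune the indices as follows. While some $y$ covers at least $n$ remaining indices, take the first such $y$ in a fixed order, call it a \emph{center}, and remove the first $n$ remaining indices that it covers. There are at most $K/n$ centers.

Let the common randomness consist of independent uniform indices $I_m\in\{1,\dots,K\}$. To send $m$, transmit $Z_{(I_m)}$. The decoder looks for a unique $m'$ such that $I_{m'}$ was not removed and is covered by the channel output.

\begin{lemma}\label{book}
If $R<\rho$, this code is reliable for every ergodic $P$ with $R_P(D)>R$.
\end{lemma}

\begin{proof}
The channel input has law $P_n$. Any output covers fewer than $n$ remaining indices, and $I_{m'}$ is independent of $Z$ and the output when $m'\ne m$. So the error probability is at most
\[
\Pr(I_m\text{ is removed})+\omega_n+Mn/K .
\]
Since $Mn/K=1/n$, it remains to show that the first term vanishes.

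Fix $\delta>0$ and take $\mathbb G_n$ from Lemma \ref{metric} with $T=n$. Call $x$ \emph{typical} if $x\in\mathbb G_n$ and $P_n(x)\ge2^{-n(H+\delta)}$. The typical words have probability tending to one, and there are at most $2^{n(H+\delta)}$ of them. Since $V_n(\cdot|y)$ sums to one, at most $2^{n(H-R_P(D)+\delta)}$ of them lie within distortion $nD$ of a given $y$. Let $\alpha_n$ be the expected fraction of the $K$ blocks that are both typical and removed.

Describe $Z_1^{Kn}$ by a prefix code. First list the centers, padded to $K/n$ words; this takes $O(K)$ bits. Then give each block a two-bit flag, followed by:
\begin{itemize}
\item the block itself, if it is not typical;
\item its index among the typical words, if it is typical and was not removed;
\item the index of its center, and its index among the typical words within distortion $nD$ of that center, if it is typical and was removed.
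\end{itemize}
The expected length is at least $H(P_{Kn})\ge KnH$. Therefore
\[
nH\le n(H+\delta)-\alpha_n\big(nR_P(D)-\log K\big)+o(n).
\]
As $\log K=nR+o(n)$, this gives $\limsup\alpha_n\le\delta/(R_P(D)-R)$. The probability that $I_m$ is removed is at most $\alpha_n+o(1)$, and $\delta$ is arbitrary.
\end{proof}

\section{A source that cannot be imitated}\label{converse}

In this section fix a rate $R>\rho$, a trained code of rate $R$, and $\epsilon\in(0,1/4)$ with
\[
\rho+3\epsilon\log A<R .
\]
Limits are taken along a sequence of block lengths on which $n^{-1}\log N(n)\to\rho$.

For $\mathbb A\subset\X^n$, the \emph{filter} $\mathbb A$ is the channel that outputs its input $x$ if $x\in\mathbb A$, and outputs $0^n$ otherwise. Let $\sigma(P,\mathbb A)$ be the probability of correct decoding over this filter, for a uniform message and training drawn from $P$.

\subsection{A random perturbation of a Markov chain}

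Let $g\ge\gamma>0$ be a kernel of order $k\ge1$, and let $0<a\le\gamma/2$. These stay fixed as $n\to\infty$. Set
\[
(w,q)=\begin{cases}
\big(\lceil\sqrt{n\log(nN)}\,\rceil,\ 1/w\big)&\text{if }\rho=0,\\[2pt]
\big(\lfloor(1-\epsilon)n\rfloor,\ n^{-1/2}\big)&\text{if }\rho>0,
\end{cases}
\qquad J=\lceil qw/\epsilon^2\rceil,\qquad n'=n-w .
\]
For large $n$ we have $w\ge k$ and $n'\ge\epsilon n$. In both cases $qn\to\infty$ and $J+\log n=o(w)$. If $\rho=0$, then also $w=o(n)$, $\log N=o(w)$, and $J=\lceil\epsilon^{-2}\rceil$ is constant.

For $u\in\X^w$ and $b\in\X$ define
\[
\phi(u,b)=\begin{cases}g(0|u)&\text{if }b=0,\\ g(0|u)-1&\text{if }b\ne0.\end{cases}
\]
Then
\begin{equation}\label{phi}
\gamma\le|\phi|\le1,\qquad \sum_b\frac{g(b|u)}{\phi(u,b)}=0,\qquad \frac{\phi(u,b)}{\phi(u,b')}\le1 .
\end{equation}
The last inequality holds because the ratio is either $1$ or negative.

Give the words $u\in\X^w$ independent \emph{labels} $F(u)$, equal to $1$ or $-1$ with probability $q/2$ each and to $0$ otherwise. In a sequence $x$, the \emph{window} at time $t$ is $u_t=x_{t-w}^{t-1}$. Time $t$ is \emph{marked} if $F(u_t)\ne0$. Put $\chi_t=1$ if fewer than $J$ of the times $t-w+1,\dots,t-1$ are marked, and $\chi_t=0$ otherwise. Define
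\begin{equation}\label{perturb}
g_F(x_t|x_{-\infty}^{t-1})=g(x_t|u_t)\Big(1+\frac{a\,\chi_tF(u_t)}{\phi(u_t,x_t)}\Big).
\end{equation}
By \eqref{phi}, this is a kernel of order $2w$. It satisfies $\gamma/2\le g_F\le1-\gamma/2$ and $\|g_F(\cdot|u)-g(\cdot|u)\|\le a$. It also has the following sparsity property.
\begin{itemize}
\item[(S)] Along any sequence, the factor in parentheses in \eqref{perturb} differs from $1$ at no more than $J$ of any $w$ consecutive times.
\end{itemize}
Indeed, at the last such time $\chi_t=1$, so fewer than $J$ of the earlier ones are marked.

For $x\in\X^n$ put
\[
\Phi_F(x)=\sum_{t=w+1}^nF(u_t)\,\phi(u_t,x_t).
\]
Let $\mathbb A_F$ be the set of $x$ whose windows $u_{w+1},\dots,u_n$ are distinct and which satisfy $\Phi_F(x)\ge(1-2\epsilon)aqn'$.

\begin{lemma}\label{scale}
With the expectation taken over $F$,
\[
\E\big[1-P_n^{g_F}(\mathbb A_F)+\sigma(P^{g_F},\mathbb A_F)\big]\to0 .
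\]
\end{lemma}

\begin{proof}
\emph{Step 1: replacing the stationary start.}
The stationary law depends on all the labels, so we replace it by a burn-in. By (S), from any past, the law of the next $2w$ symbols of the $g_F$-chain is at least $\kappa=\gamma^k2^{-2J}$ times one fixed law, namely that of the $g$-chain from a fixed past. By Doeblin's argument, after $L_0=2w\lceil n/\kappa\rceil$ steps the law of the whole future is within $e^{-n}$ of the stationary one. Note that $\log L_0=o(w)$.

A \emph{run} consists of $2w$ independent uniform symbols followed by steps of the $g_F$-chain. For each $F$, the last $\ell$ symbols of a run of length $2w+L_0+\ell$ have law within $e^{-n}$ of $P^{g_F}_\ell$.

Every symbol of a run has conditional probability at most $1-\gamma/2$ given the earlier ones. Two words of length $w$ at given positions are equal only if each symbol of the later word equals a specified earlier symbol. Hence, for a run of length $L$,
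\begin{equation}\label{repeat}
\Pr(\text{some word of length }w\text{ occurs twice})\le L^2(1-\gamma/2)^w .
\end{equation}

\emph{Step 2: the source passes the filter.}
Take a run $x$ of length $2w+L_0+n$, with $F$ random. Let $\mathcal F_t$ be generated by the symbols before time $t$ and the labels $F(u_s)$ with $w<s<t$. Let $\nu_t$ be the indicator that $u_t$ differs from all earlier windows. For $t>2w$, both $\nu_t$ and $\chi_t$ are $\mathcal F_t$-measurable.

If $\nu_t=1$, the label $F(u_t)$ has not yet been used, so it has its prior law given $\mathcal F_t$. In that case \eqref{perturb} gives
\[
\E\big[|F(u_t)|\bigm|\mathcal F_t\big]=q,\qquad
\E\big[F(u_t)\phi(u_t,x_t)\bigm|\mathcal F_t\big]=aq\chi_t,
\]
and both variables have conditional second moment at most $q$. Thus
\[
\sum\nu_t\big(|F(u_t)|-q\big)\quad\text{and}\quad\sum\nu_t\big(F(u_t)\phi(u_t,x_t)-aq\chi_t\big),
\]
taken over the last $n$ and the last $n'$ times respectively, are martingale sums of variance at most $qn$. Both are $o_P(qn)$. By \eqref{repeat}, all the $\nu_t$ equal $1$ with probability tending to one.

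So $qn(1+o_P(1))$ of the last $n$ times are marked. Each of the last $n'$ times with $\chi_t=0$ has at least $J$ of these among its $w-1$ predecessors. The number of such times is therefore at most
\[
\frac wJ\,qn(1+o_P(1))\le\epsilon n'(1+o_P(1)).
\]
It follows that the last $n$ symbols have $\Phi_F\ge(1-\epsilon-o_P(1))aqn'$, and their windows are distinct with probability tending to one. Hence $\E P_n^{g_F}(\mathbb A_F)\to1$.

\emph{Step 3: there are few copies.}
By Step 1, we may take the training sequence to be the last $N$ symbols of a run $\bar Z$ of length $L=2w+L_0+N$. Let $\mathbb S$ be the set of words of length $w$ that occur in $\bar Z$.

If $\rho>0$, call $x\in\X^n$ a \emph{copy} when at least one of its $n'$ windows lies in $\mathbb S$. The number of copies is at most
\[
nLA^{n'}\le2^{n(\rho+\epsilon\log A+o(1))}.
\]

If $\rho=0$, call $x$ a \emph{copy} when at least $(1-3\epsilon)n'$ of its windows lie in $\mathbb S$. Then some residue class of times modulo $w$ has at most $3\epsilon n/w$ windows outside $\mathbb S$. The windows of this class are disjoint and cover all but at most $2w$ positions. To specify $x$, give the class; give each of its windows a position in $\bar Z$ or a flag; and list the remaining symbols. Since $\log L=o(w)$, the number of copies is at most
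\[
w(L+1)^{n/w}A^{3\epsilon n+2w}=2^{n(3\epsilon\log A+o(1))}.
\]

In both cases the number of copies is $o(M)$. If the input $X$ is a copy, or is not in $\mathbb A_F$, then the output is a copy or $0^n$. Given $(\bar Z,U)$, the decoder maps these outputs to $o(M)$ messages. The probability of correct decoding is therefore at most
\[
o(1)+\Pr(X\in\mathbb A_F,\ X\text{ is not a copy}).
\]

\emph{Step 4: other words are rejected.}
Condition on $\bar Z=\bar z$, on $U$ and on the message. This fixes the input $x$. We may assume that $x$ is not a copy and has distinct windows. The posterior law of $F$ is its prior law, weighted by
\begin{equation}\label{likelihood}
\prod_{t=2w+1}^{L}\Big(1+\frac{a\,\bar\chi_tF(\bar u_t)}{\phi(\bar u_t,\bar z_t)}\Big),
\end{equation}
where bars refer to $\bar z$.

Suppose $\rho>0$. The weight involves only labels of words in $\mathbb S$, and no window of $x$ lies in $\mathbb S$. So $\Phi_F(x)$ has posterior mean zero and variance at most $qn$. By Chebyshev's inequality, $x\in\mathbb A_F$ with probability $O(1/qn)$.

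Suppose $\rho=0$. By \eqref{repeat}, we may assume that the words $\bar u_t$ are distinct. The $\bar\chi_t$ depend on $F$ only through the function $|F|$. Given $|F|$, distinct factors of \eqref{likelihood} involve distinct signs, and each factor has average $1$. This has two consequences.

First, the posterior law of $|F|$ is its prior law. Second, given $|F|$, the labels remain independent under the posterior. For $t>2w$ the label of $\bar u_t$ has mean $a\bar\chi_t|F(\bar u_t)|/\phi(\bar u_t,\bar z_t)$, and all other labels have mean zero. The last inequality in \eqref{phi} now gives
\[
\E\big[\Phi_F(x)\bigm||F|\big]\le a\sum_{t:\,u_t\in\mathbb S}|F(u_t)| .
\]
The sum on the right has mean at most $(1-3\epsilon)qn'$ and variance at most $qn$. The difference $\Phi_F(x)-\E[\Phi_F(x)\mid|F|]$ has mean zero and variance at most $qn$. By Chebyshev's inequality, the threshold $(1-2\epsilon)aqn'$ is reached with probability $O(1/qn)$.

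In both cases the bound is uniform in the conditioning, and $qn\to\infty$.
\end{proof}

\subsection{One source for infinitely many block lengths}

\begin{lemma}\label{hard}
Let $R>\rho$ and fix a trained code of rate $R$. Let $p$ be a distribution of full support on $\X$, and let $0<\eta\le1/4$. There are a source $P$ and a deterministic channel with the following properties.
\begin{enumerate}
\item[(i)] $P$ is a $B$-process, and its kernel lies between $e^{-2\eta}p$ and $e^{2\eta}p$.
\item[(ii)] The channel reproduces $X\sim P_n$ exactly, with probability tending to one.
\item[(iii)] The probability of correctly decoding a uniform message has lower limit zero.
\item[(iv)] If $\rho=0$, then $P$ is $\psi$-mixing.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $g_0=p$ and $\gamma=\frac12\min_bp(b)$. We construct kernels $g_j$ of orders $k_j=2w_j$, together with increasing block lengths $n_j$. At stage $i\ge1$, choose $a_i>0$ with
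\[
a_i\le\gamma\eta2^{-i},\qquad a_i\le\frac{2^{-i}\gamma^{k_j}}{k_j\,(n_j+N(n_j))}\quad\text{for }1\le j<i .
\]
Apply Lemma \ref{scale} to $g_{i-1}$ and $a_i$. It gives $n_i$ and labels $F_i$ such that $g_i=(g_{i-1})_{F_i}$ and $\mathbb A_i=\mathbb A_{F_i}$ satisfy
\begin{equation}\label{stage}
1-P^{g_i}_{n_i}(\mathbb A_i)+\sigma(P^{g_i},\mathbb A_i)\le2^{-i}.
\end{equation}
We have $|\ln(g_i/g_{i-1})|\le2a_i/\gamma\le2\eta2^{-i}$. So every $g_i$ lies between $e^{-2\eta}p$ and $e^{2\eta}p$. In particular $g_i\ge\gamma$, and the induction can continue.

The kernels converge uniformly to a continuous kernel $g_\infty$. Any weak limit point $P$ of the $P^{g_j}$ is a source with kernel $g_\infty$. Apply Lemma \ref{coupling} to $g_j$ and $g_\infty$ with $\theta=\sum_{i>j}a_i$. It shows that $\bar d(P,P^{g_j})\le2^{-j}$, and that the marginals of $P$ and $P^{g_j}$ of lengths $n_j$ and $N(n_j)$ are within $2^{-j}$. This proves (i).

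Let the channel be the filter $\mathbb A_j$ at length $n_j$, and the identity at all other lengths. Then (ii) and (iii) follow from \eqref{stage}.

Now let $\rho=0$, so that $J$ is the same at every stage. For a finite word $v$, let $h_v(u)$ be the probability that the $g_\infty$-chain produces $v$ immediately after the past $u$. It is the i.i.d.\ probability of $v$, multiplied by one factor of the form in \eqref{perturb} for each time and each stage.

Suppose that $u$ and $u'$ agree in their last $\ell\ge0$ symbols. The stages with $2w_j\le\ell$ contribute the same factors for both pasts. At any other stage, the factors can differ only at the first $2w_j$ times. By (S), for each past at most $2J$ of these factors differ from $1$. Hence, for every $v$,
\[
\Big|\ln\frac{h_v(u)}{h_v(u')}\Big|\le\vartheta_\ell:=\frac{8J}{\gamma}\sum_{j:\,2w_j>\ell}a_j .
\]
Here $\vartheta_0<\infty$ and $\vartheta_\ell\to0$. In particular $\sup h_v\le e^{\vartheta_0}P(v)$.

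Let $\zeta_\ell(\tau)$ be the supremum, over pairs of pasts, of the distance between the two laws of $X_{\tau-\ell+1}^\tau$ under the $g_\infty$-chain. By Lemma \ref{coupling}, each of these laws is within
\[
\ell\big(2^{-j}+(1-\gamma^{k_j})^{(\tau-\ell)/k_j}\big)
\]
of $P^{g_j}_\ell$. Letting first $\tau$ and then $j$ tend to infinity gives $\zeta_\ell(\tau)\to0$ for each $\ell$.

Couple the chains from any two pasts so that the symbols $X_{\tau-\ell+1}^\tau$ agree, except with probability at most $\zeta_\ell(\tau)$. The two probabilities of seeing $v$ from time $\tau+1$ onward then differ by at most $(\vartheta_\ell+\zeta_\ell(\tau))\sup h_v$. Averaging one of the pasts over $P$ gives, for almost every $u$,
\[
\big|P(X_{\tau+1}^{\tau+|v|}=v\,|\,u)-P(v)\big|\le e^{\vartheta_0}\big(\vartheta_\ell+\zeta_\ell(\tau)\big)P(v).
\]
This bound extends from cylinders to all events determined by $X_{\tau+1}^\infty$. So $\limsup_\tau\psi(\tau)\le e^{\vartheta_0}\vartheta_\ell$ for every $\ell$, which proves (iv).
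\end{proof}

\section{Generalization of Theorem 1 of \cite{AMS2} to compound sources}\label{theorems}

\subsection{Capacity with a training sequence}

\begin{thm}\label{main}
Let $D>0$ and $0<r<R_{\max}$.

\textup{(a)} Let $\mathcal K$ be a class of $\beta$-mixing sources that contains all $\psi$-mixing sources. Then
\[
C_{\mathcal K}(r)=\begin{cases}r&\text{if }\rho>0,\\0&\text{if }\rho=0.\end{cases}
\]
If $\rho>0$, then for each $R$ there is one code that is reliable for every $\beta$-mixing $P$ with $R_P(D)>R$. This code does not depend on $d$ or $D$, and only its encoder uses the training sequence.

\textup{(b)} Let $\mathcal K$ be a class of ergodic sources that contains all $B$-processes. Then
\[
C_{\mathcal K}(r)=\min\{r,\rho\}.
\]
\end{thm}

\begin{proof}
Achievability in (a) follows from Lemmas \ref{estimate} and \ref{race}. Achievability in (b) is Lemma \ref{book}.

For the converses, fix $p$ of full support with $R_p(D)>r$.

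First let $R>r$. Moving $p$ towards a point mass, we find by continuity a distribution $p'$ with $r<R_{p'}(D)<R$. Choose $R'$ between $R_{p'}(D)$ and $R$. By the rate-distortion theorem, some source code of rate $R'$ has vanishing probability of excess distortion for the i.i.d.\ source $p'$. This source code is a channel with at most $2^{nR'}$ outputs, so rate $R$ is not achievable over it. Hence $C_{\mathcal K}(r)\le r$ for every class that contains the i.i.d.\ sources.

Next let $R>\rho$. Given a code of rate $R$, take the source and channel of Lemma \ref{hard}. The source is a $B$-process, and it is $\psi$-mixing if $\rho=0$. The code is not reliable for it. It remains to check that $R_P(D)>r$ when $\eta$ is small.

For $X^s\sim P_s$ and any $Y^s$,
\[
I(X^s;Y^s)\ge\sum_{t=1}^sI(X_t;Y_t)-\KL(P_s\|P_1^{\otimes s}),
\]
and
\[
\KL(P_s\|P_1^{\otimes s})\le\KL(P_s\|p^{\otimes s})\le2\eta s\log e .
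\]
By convexity of the rate-distortion function in $D$, it follows that $R_P(D)\ge R_{P_1}(D)-2\eta\log e$. Since $e^{-2\eta}p\le P_1\le e^{2\eta}p$, the right side exceeds $r$ for small $\eta$.
\end{proof}

\subsection{A nearly linear-time code with a sampler}

A \emph{sampler} for $P$ takes any finite word of positive probability and returns an independent draw from the conditional law of the next symbol. We charge unit cost for a call to the sampler, for reading one index or real number from the common randomness, and for an arithmetic operation or comparison.

\begin{thm}\label{fast}
Let $0<R<r$. There is a rate $R$ code with common randomness, depending only on $\X$, $R$ and $r$, whose encoder uses a sampler in place of training and whose decoder has no access to the source. It has the following properties.
\begin{enumerate}
\item[(i)] For every source and every message, the channel input has law exactly $P_n$.
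\item[(ii)] Encoding and decoding cost $O(n\log n)$.
\item[(iii)] For all $d$ and $D>0$, the code is reliable for every ergodic $P$ with $R_P(D)>r$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose $R<R_1<R_2<r$. Put $T=\lceil(\log\log n)^{1/3}\rceil$ and $k=\lfloor n/T\rfloor$, and divide the input into $k$ blocks of length $T$. A uniform permutation, taken from the common randomness, arranges the blocks into $\lfloor k/T\rfloor$ groups of $T$ blocks, with fewer than $T$ blocks left over.

Each group carries a string of $\lfloor T^2R_1\rfloor$ bits, so the groups together carry $nR_1(1-o(1))$ bits. These bits are the encoding of the message by an outer code. We use the following result of \cite{GI}: for every rate below one, there are binary codes of that rate which can be encoded, and decoded from some fixed positive fraction of errors, in linear time. Take a rate greater than $R/R_1$. If necessary, use padding and a bounded number of shorter codewords to match the length. It suffices to show that each group is decoded wrongly with probability $o(1)$, uniformly in the group and the message. Markov's inequality then shows that the fraction of wrong bits is $o_P(1)$.

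\emph{Encoding.} The common randomness contains independent exponential variables $E_{i,s,x}$ of mean one, for each block $i$, string $s$ and word $x\in\X^T$. Let $s_i$ be the string of the group containing block $i$, or a fixed string if the block is left over. Generate the blocks in time order. For block $i$, draw $A^T$ independent continuations of length $T$ of the input so far, and let $Q_i$ be their empirical distribution. Send
\[
X_{(i)}=\arg\min_xE_{i,s_i,x}/Q_i(x),
\]
and call the minimum $E_i^*$. Draw the last $n-kT$ symbols from the sampler.

Let $p_i$ be the true conditional law of block $i$ given the earlier blocks. Given the past, $X_{(i)}$ has law $\E Q_i=p_i$. This proves (i). The joint law of $X$, $Y$, the $Q_i$ and the $E_i^*$ is the same for every permutation, so these variables are independent of the permutation.

\emph{Decoding.} Put $\xi_{i,s}=\min_xE_{i,s,x}/V_T(x|Y_{(i)})$. For each group $G$, output the string $s$ that minimizes $\prod_{i\in G}\xi_{i,s}$. Each terminal spends $2^{O(T^2)}=o(\log n)$ per block, which proves (ii).

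\emph{The correct string.} Put $\lambda_i=\log V_T(X_{(i)}|Y_{(i)})-\log Q_i(X_{(i)})$. Then $|\lambda_i|=O(T)$, by \eqref{laplace} and because $Q_i(X_{(i)})\ge A^{-T}$. Conditionally on everything generated for the earlier blocks,
\[
\E\frac{Q_i(X_{(i)})}{p_i(X_{(i)})}=\sum_{x:\,p_i(x)>0}\frac{\E Q_i(x)^2}{p_i(x)}\le\sum_x\big(p_i(x)+A^{-T}\big)=2 .
\]
So $\prod_iQ_i(X_{(i)})\le n2^kP_{kT}(X_1^{kT})$ with probability at least $1-1/n$. Since $k=o(n)$, the Shannon--McMillan theorem and Lemma \ref{metric} give $\sum_i\lambda_i\ge nr$ with probability tending to one.

Given the $\lambda_i$, a group $G$ is a uniform subset of $T$ blocks. On the event just described, $\sum_{i\in G}\lambda_i$ has conditional mean at least $T^2r$ and variance $O(T^3)$. Also $\sum_{i\in G}\log E_i^*\le\log e\sum_{i\in G}E_i^*=O_P(T)$. Since $-\log\xi_{i,s_i}\ge\lambda_i-\log E_i^*$, Chebyshev's inequality shows that
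\[
\prod_{i\in G}\xi_{i,s_i}<2^{-T^2R_2}
\]
with probability tending to one.

\emph{Wrong strings.} For a wrong string $s$, the variables $\xi_{i,s}$ with $i\in G$ are independent exponentials of mean one, given $Y$ and the permutation. Fix $\mu$ with $R_1/R_2<\mu<1$. Then $\E\xi_{i,s}^{-\mu}=\Gamma(1-\mu)$. The probability that some wrong string has a product at most $2^{-T^2R_2}$ is therefore at most
\[
2^{T^2R_1}\,2^{-\mu T^2R_2}\,\Gamma(1-\mu)^T\to0 .
\]
This proves (iii).
\end{proof}

\section{Application to Markov chains of unknown order}\label{chains}

Let $\mathcal M$ be the class of stationary irreducible aperiodic Markov chains of finite order. No bound on the order is given.

\begin{thm}\label{markov}
Let $D>0$ and $0<r<R_{\max}$. Then $C_{\mathcal M}(r)=r$ if $\liminf N(n)/n>0$, and $C_{\mathcal M}(r)=0$ otherwise. In the first case only the encoder needs the training sequence.
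\end{thm}

\begin{proof}
The bound $C_{\mathcal M}(r)\le r$ was shown in the proof of Theorem \ref{main}.

Suppose $\liminf N/n>0$. Csisz\'ar and Shields \cite{CS} proved that the BIC estimator of the order of a stationary irreducible Markov chain is consistent, with no prior bound on the order. Let $\hat k$ be this estimate computed from $Z$, and let $\hat g$ be the empirical kernel of order $\hat k$, defined arbitrarily on unseen contexts. Let $Q_n$ be the law of the chain that starts with $Z_1^{\hat k}$ and continues by $\hat g$.

Let $g$ be the true kernel and $k$ its order. With probability tending to one, $\hat k=k$ and each context of positive probability is seen a number of times of order $N$. On these contexts $\hat g$ vanishes wherever $g$ does. Moreover $\hat g-g=O_P(N^{-1/2})$, because the centered transition counts are martingales with bounded increments. Bounding relative entropy by the $\chi^2$-distance, we get
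\[
\KL(Q_n\|P_n)\le\log\frac1{P_k(Z_1^k)}+n\max_u\KL\big(\hat g(\cdot|u)\,\|\,g(\cdot|u)\big)=O_P(1+n/N),
\]
where $u$ ranges over these contexts. So $Q_n$ is safe, and Lemma \ref{race} applies.

Now suppose that $N/n\to0$ along a subsequence, and fix a code of rate $R>0$. Choose $p$ of full support with $R_p(D)>r$. Let $p_\theta$ give mass $\theta$ to the symbol $0$, and divide the rest in proportion to $p$. Choose a compact interval $\Theta\subset(0,1)$ of positive length on which $R_{p_\theta}(D)>r$.

Put $t_n=(nN)^{-1/4}$. Along the subsequence, let $c_\theta$ be the filter that passes the words whose frequency of $0$ is within $t_n$ of $\theta$. At other lengths let it be the identity. Since $t_n\sqrt n\to\infty$, this channel communicates the i.i.d.\ source $p_\theta$ within $D$.

Let $\theta$ be uniform on $\Theta$. Given $Z$, $U$ and the message, the input passes only for $\theta$ in an interval of length $2t_n$. The probability that it passes is therefore at most
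\[
\frac{2t_n}{|\Theta|}\sum_{j=0}^N\max_{\theta\in\Theta}\binom Nj\theta^j(1-\theta)^{N-j}=O(t_n\sqrt N)=O\big((N/n)^{1/4}\big),
\]
because each binomial probability is $O(N^{-1/2})$ uniformly on $\Theta$. The probability of correctly decoding a uniform message exceeds this by at most $1/M$. By Fatou's lemma, it has lower limit zero for some fixed $\theta$.
\end{proof}

\section{Discussion}\label{discussion}

In Lemma \ref{book} and Theorem \ref{fast}, the channel input has law exactly $P_n$. Any cost that is a function of the input therefore has the same distribution as it has for the source. This is the property on which \cite{AMS2} bases its remarks about resource consumption. In Theorem \ref{main}(a), the input law approaches $P_n$ in total variation. In Theorem \ref{markov}, we show only that it is contiguous to $P_n$.

Reliability is proved for each source separately, and no speed of convergence uniform over a class is claimed. The source of Lemma \ref{hard} depends on the code. It can be chosen with conditional probabilities uniformly close to those of any i.i.d.\ source of full support, and its channel causes no distortion at all with probability tending to one. The converse therefore persists even when the terminals know the conditional probabilities to within a fixed small error.

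Several of the tools have earlier origins. The bound \eqref{pml} is a form of the Poisson matching lemma of Li and Anantharam \cite{LA}, and exponential races are used to watermark a sampler in \cite{KTHL}. Decoding by empirical conditional probabilities, without a channel model, is studied by Lomnitz and Feder \cite{LF}. The compression argument in Lemma \ref{book} is in the style of Ornstein and Weiss \cite{OW}. Scrambling blocks with a secret permutation is a standard device; see \cite{Lipton}.

In the converse, the plan of showing that an encoder must copy, and then counting the copies, is that of \cite{DIRR}. The game between an imitator and a tester who knows the source also appears in sample amplification \cite{AGSV}. The perturbation \eqref{perturb} resembles the hashed-context watermark of \cite{KGW}. Property (S) is designed to give the regularity condition of Walters \cite{Walters}.

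\section{Future research directions}\label{future}

\begin{itemize}
\item Find the capacity for ergodic sources when only the encoder sees the training sequence. The code for Theorem \ref{main}(b) uses it at both terminals.
\item Find the training length needed for classes between Markov and $\psi$-mixing, such as kernels with a prescribed rate of decay of memory.
\item Determine what changes when the channel also sees the training sequence.
\end{itemize}

\appendix
\section{Proofs of properties of mixing sources}

\begin{proof}[Proof of Lemma \ref{beta}]
(i) Let $\mu_-$ and $\mu_+$ be the laws of $X_{-\infty}^0$ and $X_1^\infty$. We first show that $P$ is absolutely continuous with respect to $\mu_-\otimes\mu_+$.

Let $\mathbb B$ be null for the product, and fix $\tau$. Write $p(v|y)$ for the conditional probability that $X_1^\tau=v$ given $X_{\tau+1}^\infty=y$. Let $\mathbb B'$ be the set of pairs $(u,y)$ such that $(u,v,y)\in\mathbb B$ for some $v$ with $p(v|y)>0$. There are finitely many $v$, so $\mathbb B'$ is null for the product of the laws of $X_{-\infty}^0$ and $X_{\tau+1}^\infty$. Since $p(X_1^\tau|X_{\tau+1}^\infty)>0$ almost surely,
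\[
P(\mathbb B)\le\Pr\big((X_{-\infty}^0,X_{\tau+1}^\infty)\in\mathbb B'\big)\le\beta(\tau).
\]
Letting $\tau\to\infty$ gives $P(\mathbb B)=0$.

Let $\varphi$ be the density of $P$ with respect to the product. Let $\varphi_\ell$ be its conditional expectation, under the product, given $X_{-\ell+1}^\infty$. The two conditional laws in the definition of $\Delta(\ell)$ have densities $\varphi$ and $\varphi_\ell$ with respect to $\mu_+$. So $\Delta(\ell)=\frac12\|\varphi-\varphi_\ell\|_{L^1}$, which tends to zero by martingale convergence.

(ii) Let $\nu_i$ be the conditional law of the $i$th block given the earlier blocks. Then $\E\|\nu_i-P_\ell\|\le\beta(\ell)$. For each word $v$, the variables $\mathbf 1\{\text{block }i\text{ equals }v\}-\nu_i(v)$ are martingale differences with second moment at most $P_\ell(v)$. Hence
\[
\E\Big|\hat P(v)-\frac1K\sum_i\nu_i(v)\Big|\le\sqrt{P_\ell(v)/K}.
\]
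Sum over $v$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{coupling}]
Couple the chains in blocks of length $k$. If the preceding blocks agree, couple symbol by symbol; the new blocks then differ with probability at most $k\theta$. If the preceding blocks differ, the new blocks can be made to agree with probability at least $\gamma^k$, because both kernels are at least $\gamma$.

The probability $e_i$ that the $i$th blocks differ thus satisfies $e_i\le k\theta+(1-\gamma^k)e_{i-1}$, with $e_0\le1$. Therefore $e_i\le k\gamma^{-k}\theta+(1-\gamma^k)^i$, which gives the first claim.

Now draw the two pasts from $P^g$ and $P'$. Averaging over $t$ gives the bound on $\bar d$. Applying the union bound to $\ell$ consecutive times, and letting these times tend to infinity, gives the bound on the marginals.
\end{proof}

\end{document}
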